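# ON KERNELS WITHOUT MOMENTS AND THE ACCURACY OF MONOTONE SCHEMES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernels with heavy tails, or with compactly supported Fourier transform, are used to find the accuracy of Markov chain approximations (monotone difference schemes) for discounted Bellman equations on $\mathbb R^d$. For uniformly elliptic diffusions whose coefficients and costs are bounded and Hölder of order $r\in(0,2)$, uniformly in the control, the classical central difference scheme with mesh $h$ is shown to have error $O(h^r)$. This order cannot be improved. For Lipschitz data it gives the exponent $1$, where the best explicit exponent known to us was $2/3$. The proof smooths the solution with a kernel of infinite variance. For generators with a symmetric jump density comparable to that of a stable process, monotone schemes of *infinite order* are constructed, although the order is at most two for the Laplacian alone.

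**Keywords.** Bellman equation, infinite order, kernel smoothing, Markov chain approximation, rate of convergence.

## 1. Introduction.

Suppose a Markov process in $\mathbb R^d$ is steered by a control $\theta$, taken from an arbitrary set. Under $\theta$ the process has generator $L^\theta$, running cost $f^\theta$ and discount rate $c^\theta$, where $|f^\theta|\le\Lambda$ and $1/\Lambda\le c^\theta\le\Lambda$ for a constant $\Lambda$. The least expected cost $u$ solves Bellman's equation
$$\sup_\theta\,\{c^\theta u-L^\theta u-f^\theta\}=0\quad\text{on }\mathbb R^d. \tag{1}$$
It is usually computed by replacing the process with a chain on the grid $G_h=h\mathbb Z^d$ (cf. Kushner and Dupuis (2001)), that is, by solving
$$\sup_\theta\,\{c^\theta u_h-L_h^\theta u_h-f^\theta\}=0\quad\text{on }G_h. \tag{2}$$
Here each $L_h^\theta$ is a *monotone scheme*: an operator $v\mapsto\sum_{y\in G_h}w_y\,(v(x+y)-v(x))$ with nonnegative weights of bounded sum. The weights may depend on $x$.

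The solution of (1) need not have three continuous derivatives, even for smooth data, so the size of $u_h-u$ cannot be read off a Taylor expansion. Krylov (1997) obtained the first general rates by smoothing $u$ and $u_h$ with a probability kernel, and we shall follow that plan; see also Barles and Jakobsen (2005). For Lipschitz data the error is $O(h^{1/2})$, even with degenerate diffusions (Krylov (2005)). It is $O(h^{2/3})$ for constant coefficients (Dong and Krylov (2005)), and for uniformly elliptic equations in smooth domains (Krylov (2014)). For a different method, namely finite elements with finitely many controls and smooth data, nearly second order bounds are given by Boulbrachene and Cortey-Dumont (2009).

For processes with jumps, the usual monotone schemes have order at most two (cf. del Teso, Endal and Jakobsen (2018)). The rates known to us for degenerate equations with Lipschitz data are slower than $h$ (Chowdhury and Jakobsen (2023)).

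Our tools come from density estimation. Politis and Romano (1992) observed that two Fejér kernels, which have no moments, combine into a kernel of infinite order. They showed that this kernel has no bias at all when the characteristic function has small enough support, and noted that densities of this kind can be built by mixing over bandwidths. Their kernel takes negative values, which the transition rates of a chain cannot do. We shall see that a heavy positive tail can absorb such negative values.

In Section 3 this yields monotone schemes of infinite order for stable-like generators, and the optimal rate for a class of degenerate Bellman equations. Section 4 contains the main result: for uniformly elliptic diffusions on $\mathbb R^d$ with data of smoothness $r<2$, the classical scheme, unchanged, has error $O(h^r)$.

Some notation and standard facts will be needed. The norm $\|v\|_r$ is the sum of the sup norms of the derivatives up to order $m=\lceil r\rceil-1$ and the Hölder seminorms of exponent $r-m$ of those of order $m$. Thus $r=1$ means bounded and Lipschitz. Write
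$$\delta_zv(x)=v(x+z)+v(x-z)-2v(x),\qquad \hat g(s)=\int g(x)e^{-2\pi is\cdot x}dx .$$
Let $B_M$ be the class of bounded functions whose Fourier transform is supported in $|s|\le M$. Fix an even Schwartz probability density $\varphi\in B_1$ with $\varphi(0)>0$, and put $\varphi_M(x)=M^d\varphi(Mx)$. By Poisson's formula, if $g\in B_M$ with $M<1/h$, and $g(y)=O(|y|^{-d-q})$ for some $q>0$, then
$$h^d\sum_{y\in G_h}g(x+y)=\int g\qquad\text{for all }x. \tag{3}$$

A *subsolution* satisfies (1) or (2) with $\le$ in place of $=$. Equation (2) is the fixed point equation of a monotone contraction. It therefore has a unique bounded solution, $|u_h|\le\Lambda^2$, and every bounded subsolution lies below $u_h$. Solutions of (1) are meant in the viscosity sense. We use only the elementary comparison principle: a bounded subsolution lies below a bounded supersolution if one of them has two bounded continuous derivatives. The letter $C$ denotes constants that do not depend on $h$, $\theta$ or $x$.

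## 2. Order barriers, and the Fejér kernel.

If $v\ge0$ on $G_h$ and $v(0)=0$, every monotone scheme gives $L_hv(0)\ge0$. This applies to
$$v_1(x)=x_1(x_1-h)\varphi(Mx),\qquad v_2(x)=x_1^2(x_1^2-h^2)\varphi(Mx), \tag{4}$$
although $\partial_1v_1(0)=-h\varphi(0)$ and $\Delta v_2(0)=-2h^2\varphi(0)$. Taking $M=1$ recovers the classical barriers: a monotone scheme has order at most one for a drift (Godunov (1959)), and at most two for the Laplacian.

The second barrier explains the exponent $2/3$. Smoothing $u$ with bandwidth $\varepsilon$ costs $O(\varepsilon)$ for Lipschitz data. If $u$ has bounded second derivatives, a second order scheme errs by $O(h^2/\varepsilon^2)$ on the smoothed function. The two terms balance at $\varepsilon=h^{2/3}$. Hölder continuity of the second derivatives, with some exponent $\kappa<1$, only raises $2/3$ to $2/(3-\kappa)$. To reach $O(h)$ one must take $\varepsilon$ proportional to $h$ and still dispose of the second term.

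Now consider the Fejér kernel $F_M(x)=\sin^2(\pi Mx)/(\pi^2x^2M)$, whose transform is $1-|s|/M$ on $|s|\le M$. On $B_M$, the operator $M(F_M*v-v)$ is *exactly* the generator of a Cauchy process. By (3), the convolution equals a sum over $G_h$ if $2M<1/h$. So this generator has a monotone scheme with no error at all on $B_M$.

Spectral weights of this type for stable processes on the line appear in Huang and Oberman (2016), but they change sign when the index exceeds one. Without the restriction to a grid, jump approximations of high finite order are known; see Tankov (2012).

## 3. A family of monotone schemes of infinite order.

Let $0<\alpha<2$, and consider
$$Lv(x)=\tfrac12\int\delta_zv(x)\,k(z)\,dz+b\cdot\nabla v(x)+\beta\Delta v(x), \tag{5}$$
where $k$ is even and measurable, $1/\Lambda\le|z|^{d+\alpha}k(z)\le\Lambda$, $|b|\le\Lambda$ and $0\le\beta\le\Lambda$. Define
$$\gamma=\begin{cases}2/(4-\alpha)&\text{if }\beta>0,\\ 1/(2-\alpha)&\text{if }\beta=0,\ b\ne0,\ \alpha<1,\\ 1&\text{otherwise.}\end{cases}$$

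**Theorem 1** *There are $c_0,h_0>0$, depending only on $d,\alpha,\Lambda$, such that for $h\le h_0$ and $M=c_0h^{-\gamma}$ there is a monotone scheme with*
$$L_hv=Lv\qquad\text{for all }v\in B_M. \tag{6}$$
*For every $r>4$, and for every $r>\alpha$ if $\gamma=1$, this same scheme satisfies*
$$\|L_hv-Lv\|_\infty\le C_r\|v\|_r\,h^{\gamma(r-\alpha)}. \tag{7}$$
*Conversely, if any monotone scheme satisfies (6) for some $M$, then $M\le C(L)\,h^{-\gamma}$.*

**Proof.** Take $c_0<1/3$, and $h_0$ so small that $M\ge1$. Let $[z]$ be the grid point nearest to $z$. Define a crude scheme $L^0$ by writing $\delta_{[z]}$ for $\delta_z$ in (5), using upwind differences for the drift, and the usual $(2d+1)$-point formula for $\Delta$. Its weights satisfy
$$w_y^0\ge C^{-1}h^d|y|^{-d-\alpha},\qquad y\ne0. \tag{8}$$

Let $K$ be a smooth kernel of infinite order: $\hat K$ is even, real and infinitely differentiable, equals one near $\{|s|\le1\}$, and vanishes for $|s|\ge2$. Put $K_M(x)=M^dK(Mx)$. For $v\in B_M$ we have $K_M*v=v$, so (3) gives
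$$v(x+z)=h^d\sum_{y\in G_h}v(x+y)K_M(z-y).$$
Apply $L-L^0$ in the variable $z$ at $z=0$, and write $E=(L-L^0)K_M$. Then
$$Lv(x)=L^0v(x)+h^d\sum_{y\in G_h}E(-y)\,v(x+y).$$
The choice $v=1$ shows that $\sum_yE(-y)=0$. Hence the weights $w_y=w_y^0+h^dE(-y)$, $y\neq0$, satisfy (6). It remains to check that they are nonnegative.

Put $\kappa=1-\alpha/2$, and note that $|z-[z]|\le C\min(|z|,h)$. For $|z|\le1/M$,
$$|\delta_zK_M(x)-\delta_{[z]}K_M(x)|\le C|z|^{2-\kappa}h^\kappa M^{d+2}(1+M|x|)^{-d-2}.$$
For $|z|>1/M$ we use
$$|K_M(x\pm z)-K_M(x\pm[z])|\le ChM^{d+1}(1+M|x\pm z|)^{-d-2}.$$
Integrating against $k$, and adding the Taylor remainders for the drift and the Laplacian, we find
$$|E(x)|\le C\,\Theta\,M^{d+\alpha}(1+M|x|)^{-d-\alpha},\qquad \Theta=(hM)^\kappa+|b|hM^{2-\alpha}+\beta h^2M^{4-\alpha}. \tag{9}$$
By the definition of $\gamma$, the factor $\Theta$ is uniformly small when $c_0$ is small. Then (8) and (9) give $w_y\ge0$.

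To prove (7), write $v=K_{M/2}*v+\sum_{j\ge0}v^{(j)}$, where $v^{(j)}=(K_{2^jM}-K_{2^{j-1}M})*v$. The first term contributes nothing, by (6). Also $v^{(j)}\in B_{2^{j+1}M}$, and $\|v^{(j)}\|_\infty\le C\|v\|_r(2^jM)^{-r}$ because the moments of $K$ of positive order vanish.

Consider a function in $B_{M'}$, $M'\ge M$, bounded by one. Its derivatives of order $n$ are $O(M'^n)$, so the jump parts of $L$ and $L^0$ are $O(M'^\alpha)$ on it. The correction involving $E$ is $O(M^\alpha)$. The errors for the drift and the Laplacian are $O(|b|\min(M',hM'^2))$ and $O(\beta h^2M'^4)$. The total is $O(M'^\alpha)$ if $\gamma=1$, and $O(M^\alpha(M'/M)^4)$ in every case. Summation over $j$ gives (7).

For the converse, the functions (4) lie in $B_M$, so (6) forces $Lv_1(0)\ge0$ and $Lv_2(0)\ge0$. But
$$Lv_2(0)\le CM^{\alpha-4}-2\beta h^2\varphi(0),$$
which settles the case $\beta>0$. If $\beta=0$ and $b\neq0$, we may assume $b_1>0$, and then
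$$Lv_1(0)\le CM^{\alpha-2}-b_1h\varphi(0).$$
Finally, $M<1/h$ always, since $v=-\sin^2(\pi x_1/h)\in B_{1/h}$ vanishes on the grid and has $Lv(0)<0$. **QED.**

**Remark 1.** An arbitrarily weak stable component thus removes both barriers of Section 2. Identity (6) is impossible if the jump density has exponential moments. Indeed, (6) makes the characteristic functions of the process and of the chain agree near the origin, and exponential moments would then force the two laws to be equal.

Exactness on $B_M$ is useful even when $u$ is rough. The next result allows some generators to vanish, so it includes optimal stopping, and $u$ need be no smoother than the data.

**Theorem 2** *Suppose each $L^\theta$ is a constant $a^\theta\in[0,\Lambda]$ times an operator (5) with $\gamma=1$, where $k$ and $b$ may depend on $\theta$. Let $L_h^\theta$ be $a^\theta$ times the scheme of Theorem 1. Assume that $c^\theta$ does not depend on $x$, and that $\|f^\theta\|_r\le\Lambda$ for some $0<r\le2$. Let $u$ be a bounded, uniformly continuous solution of (1); if $r>1$, assume also $\|u\|_r\le\Lambda$. Then, for $h\le h_0$,*
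$$\sup_{G_h}|u_h-u|\le Ch^r .$$

**Proof.** First we check that, for any $M'>0$, the function $v=\varphi_{M'}*u$ satisfies
$$c^\theta v-L^\theta v\le\varphi_{M'}*f^\theta. \tag{10}$$
The resolvent $R_n=(n-L^\theta)^{-1}$ is convolution with a positive measure of mass $1/n$. The function $u$ is a subsolution of $nu-L^\theta u=g$, with $g=nu-c^\theta u+f^\theta$. Approximating $g$ uniformly by smooth functions and using comparison gives $u\le R_ng$. Convolving with $\varphi_{M'}$ yields
$$-nR_nL^\theta v\le nR_n(\varphi_{M'}*f^\theta-c^\theta v),$$
and (10) follows as $n\to\infty$.

If $r\le1$, then (10) shows that $v(\cdot+z)-C(|z|^r+M'^{-r})$ is a subsolution of (1), and so lies below $u$. Letting $M'\to\infty$ gives $\|u\|_r\le C$. This bound therefore holds in all cases.

Now take $M'=M=c_0/h$. Then $v\in B_M$, so by (6) and (10) the function $v-Ch^r$ is a subsolution of (2). Since $v=u+O(h^r)$,
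$$e:=u_h-u+Ch^r\ge0\quad\text{on }G_h .$$

For the other direction, put $Ig(x)=h^d\sum_{y\in G_h}\varphi_M(x-y)g(y)$. By (3), these nonnegative weights sum to one and have mean $x$. Hence $Ig=g+O(\|g\|_rh^r)$. Since $Iu_h\in B_M$,
$$L^\theta Iu_h=L_h^\theta Iu_h=IL_h^\theta u_h\ge c^\theta Iu_h-f^\theta-Ch^r .$$
By comparison, $Iu_h\le u+Ch^r$, and therefore $Ie\le Ch^r$. At a grid point, $Ie(x)\ge c_0^d\varphi(0)e(x)$, so $e\le Ch^r$. **QED.**

## 4. The classical scheme for diffusions.

Let $\Gamma\subset\mathbb Z^d$ be a finite set containing the unit vectors $e_1,\dots,e_d$. Put $D_l^hv=h^{-2}\delta_{hl}v$, and let $\nabla^hv$ have components $(v(x+he_i)-v(x-he_i))/2h$. For $h=0$ set $D_l^0=(l\cdot\nabla)^2$ and $\nabla^0=\nabla$. Define
$$L_h^\theta=\sum_{l\in\Gamma}a_l^\theta(x)D_l^h+b^\theta(x)\cdot\nabla^h,\qquad L^\theta=L_0^\theta. \tag{11}$$
It will be assumed that, for some $0<r<2$ and all $\theta$,
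$$a_l^\theta\ge0,\qquad a_{e_i}^\theta,\ c^\theta\ge1/\Lambda,\qquad \|a_l^\theta\|_r,\ \|b^\theta\|_r,\ \|c^\theta\|_r,\ \|f^\theta\|_r\le\Lambda. \tag{12}$$
The scheme is monotone for $h\le1/\Lambda^2$, and only such $h$ are considered. Constants in this section depend only on $d,\Gamma,\Lambda,r$.

Every uniformly elliptic family of diffusion matrices with $\|\cdot\|_r$ bounded can be put in this form (cf. Motzkin and Wasow (1953)). To see this, subtract a small multiple of the identity. Near any positive definite matrix, all matrices are combinations of finitely many $ll^T$, $l\in\mathbb Z^d$, with positive coefficients that depend smoothly on the matrix. A finite partition of unity joins these representations.

Under (12), equation (1) has a unique bounded solution, and $\|u\|_{2+\kappa}\le C$ for some $\kappa>0$. This is part of the Evans–Krylov theory (Safonov (1988)); it also follows by letting $h\to0$ in the proof of Lemma 1 below.

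**Theorem 3** *Assume (11) and (12), with $0<r<2$. There are constants $C,h_0>0$ such that, for $h\le h_0$,*
$$\sup_{G_h}|u_h-u|\le Ch^r .$$

In particular, the error is $O(h)$ for Lipschitz data. If the data have two uniformly bounded derivatives, it is $O(h^r)$ for every $r<2$.

No identity like (6) is available here. Instead, the error of the scheme will be moved into the smoothing kernel. The kernel then changes with $\theta$ and $x$, but this does no harm as long as it stays nonnegative, up to a negligible mass.

We first need a bound on the second differences of $u_h$. It is proved by a standard scaling argument (cf. Simon (1997), and Holtby (2000) for related discrete estimates), using two known results.

**(a)** (Evans–Krylov; Caffarelli and Cabré (1995), Theorem 6.6.) If $H$ is convex or concave and uniformly elliptic, and $H(D^2w)=0$ in the unit ball in the viscosity sense, then $\|w\|_{2+\bar\kappa}\le C(\sup|w|+|H(0)|)$ on the ball of radius $1/2$. Here $C$ and $\bar\kappa>0$ depend only on $d$ and the ellipticity constants.

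**(b)** (Kuo and Trudinger (1990).) Consider a monotone operator of the form (11) with arbitrary bounded coefficients, $a_l\ge0$ and $a_{e_i}\ge1/\Lambda$. If a grid function $w$ and its image under this operator are bounded in a ball, then $w$ satisfies a Hölder estimate in the ball of half the radius, uniformly for small mesh.

**Lemma 1** *For small $h$, all first and second order difference quotients of $u_h$ in the directions of $\Gamma$, including mixed ones, are bounded by $C$.*

**Proof.** Fix $0<\kappa<\min(r,1,\bar\kappa)$. For $x\in G_h$, let $P_{x,t}$ be a best uniform quadratic approximation to $u_h$ on the grid points within distance $t$ of $x$, and let $e(x,t)$ be its error. For a large integer $n$ put
$$S=S_n=\sup_{x\in G_h,\ t\ge nh}t^{-2-\kappa}e(x,t)<\infty .$$
On such a ball a quadratic is bounded by a constant times its maximum over the grid points. Hence $|P_{x,2t}-P_{x,t}|\le CSt^{2+\kappa}$ there. Summing over dyadic radii shows that, for $nh\le t\le1$, the coefficients of $P_{x,t}$ about $x$ are bounded by $C(1+S)$, and
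$$|u_h(y)-P_{x,t}(y)|\le CS\,(t+|y-x|)^{2+\kappa},\qquad y\in G_h, \tag{13}$$
with $C$ independent of $n$. It is therefore enough to find one $n$ such that $S_n\le n$ for all $h$ and all data satisfying (12). The lemma then follows by taking $t=nh$.

Suppose there is no such $n$. For each $n$ choose data and a mesh with $S>n$, and choose $x$ and $t\ge nh$ with $e(x,t)\ge St^{2+\kappa}/2$. As $u_h$ is bounded, $t\to0$. With $P=P_{x,t}$, define
$$w_n(z)=\frac{(u_h-P)(x+tz)}{St^{2+\kappa}}$$
on the grid of mesh $\eta=h/t\le1/n$. By (13), $|w_n(z)|\le C(1+|z|)^{2+\kappa}$. On the unit ball, $w_n$ is at distance at least $1/2$ from every quadratic. Equation (2) becomes $\sup_\theta\{g^\theta-\mathcal L^\theta w_n\}=0$, where
$$\mathcal L^\theta=\sum_la_l^\theta D_l^\eta+t\,b^\theta\cdot\nabla^\eta,\qquad g^\theta(z)=\frac{c^\theta P-L^\theta P-f^\theta}{St^\kappa}+t^2c^\theta w_n(z),$$
the data and the terms in $P$ being evaluated at $x+tz$. Since $\kappa<\min(r,1)$, we have $g^\theta(z)-g^\theta(0)\to0$, locally uniformly in $z$ and uniformly in $\theta$.

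Next, $\sup_\theta g^\theta(0)$ stays bounded. To see this, evaluate the equation at a maximum of $w_n-C'|z|^2$ and at a minimum of $w_n+C'|z|^2$ over $|z|\le2$. For large $C'$ both points lie in $|z|\le1$, and monotonicity gives an upper and a lower bound.

Consequently, at each grid point of a fixed ball, some $\mathcal L^\theta w_n$ is at least $-C$ and some is at most $C$. A convex combination of the two is bounded in absolute value, so (b) applies. A subsequence of $w_n$ thus converges locally uniformly to a continuous function $w$.

Along a further subsequence, the uniformly Lipschitz functions
$$H_n(X)=\sup_\theta\Big\{g^\theta(0)-\sum_la_l^\theta(x)\,l^TXl\Big\}$$
converge to a convex, uniformly elliptic $H$. By monotonicity and consistency, as in Barles and Souganidis (1991), $H(D^2w)=0$ in the viscosity sense. Applying (a) on balls of radius $R$ bounds the $\bar\kappa$-Hölder seminorm of $D^2w$ by $CR^{\kappa-\bar\kappa}$, which tends to zero. So $w$ is a quadratic, a contradiction. **QED.**

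We now define the kernel. Put $\bar r=\max(r,1)$, fix $p$ with $\bar r<p<2$, and mix $\varphi$ over bandwidths:
$$\Psi(y)=p\int_0^1M^{p-1}\varphi_M(y)\,dM,\qquad \rho(y)=\varepsilon^{-d}\Psi(y/\varepsilon),\qquad\varepsilon=Nh .$$
The constant $N\ge2$ will be chosen below. Then $\rho$ is an even probability density in $B_{1/\varepsilon}$, and
$$C^{-1}\varepsilon^pt^{-d-p}\le\rho(y)\le C\varepsilon^pt^{-d-p},\qquad\text{where from now on }t=\varepsilon+|y|. \tag{14}$$
In particular, $\rho$ has infinite variance.

Let $\mathcal S_q$ denote the functions $g(s)$ that vanish for $|s|\ge1/\varepsilon$, are smooth off the origin, and satisfy
$$|\partial^\nu g(s)|\le C_\nu(\varepsilon|s|)^q|s|^{-|\nu|}$$
for all multi-indices $\nu$, with constants independent of $h$ and $N$. If $q>0$, the inverse transform of such a $g$ has integral zero and is bounded by
$$C\varepsilon^qt^{-d-q}. \tag{15}$$
Indeed, for $\varepsilon=1$ the dyadic piece of $g$ at $|s|\approx2^{-j}$ contributes at most $C_R2^{-j(d+q)}(1+2^{-j}|y|)^{-R}$ for any $R$, and one sums over $j\ge0$.

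Since $|\partial^\nu(1-\hat\varphi)(s)|\le C_\nu|s|^{-|\nu|}\min(|s|^2,1)$ and $p<2$, integration over $M$ gives $|\partial^\nu(1-\hat\Psi)(s)|\le C_\nu|s|^{p-|\nu|}$. Hence
$$\hat\rho\in\mathcal S_0,\qquad\nabla\hat\rho\in\varepsilon\,\mathcal S_{p-1}. \tag{16}$$

The two directions of Theorem 3 can be treated together. In the first case let $(\eta,\eta')=(0,h)$, $w=u$, and let $\mu$ be Lebesgue measure. In the second let $(\eta,\eta')=(h,0)$, $w=u_h$, and let $\mu$ give mass $h^d$ to each grid point.

**Lemma 2** *There is a constant $N$ such that, in both cases and for small $h$, the function $v(x)=\int\rho(y-x)w(y)\,\mu(dy)$ satisfies $|v-w|\le Ch^r$ on the support of $\mu$, and*
$$c^\theta v-L_{\eta'}^\theta v\le f^\theta+Ch^r\qquad\text{on }\mathbb R^d,\text{ for all }\theta. \tag{17}$$

**Proof.** Fix $\theta$ and drop it from the notation. Fix a point and translate it to the origin, so that the grid may be shifted. Write $\langle g_1,g_2\rangle=\int g_1g_2\,d\mu$. Let $a_l'=\nabla a_l(0)$ if $r>1$, and $a_l'=0$ otherwise. Define
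$$A=\sum_la_l(0)D_l^\eta,\qquad A'=\sum_la_l(0)D_l^{\eta'},\qquad T=\sum_l(y\cdot a_l')D_l^\eta+b(0)\cdot\nabla^\eta .$$

*Step 1: correcting the kernel.* By dividing Fourier transforms by the symbol of $A$, define $\rho_1$, then $\tau=\rho+\rho_1$, and then $\rho_2$, so that
$$A\rho_1=(A'-A)\rho,$$
$$A\rho_2=-\sum_lD_l^\eta\big((y\cdot a_l')\tau\big)+b(0)\cdot\nabla^\eta\rho_1+b(0)\cdot(\nabla^\eta-\nabla^{\eta'})\rho .$$
With $T^*$ the formal adjoint of $T$, these definitions say that
$$A\tau+T^*\tau+A\rho_2=A'\rho-b(0)\cdot\nabla^{\eta'}\rho. \tag{18}$$

On $|s|\le1/\varepsilon\le1/(2h)$, the symbol of $-A$ is at least $|s|^2/C$, because $a_{e_i}\ge1/\Lambda$. The symbols of
$$D_l^\eta,\qquad\nabla^\eta,\qquad A'-A,\qquad\nabla^\eta-\nabla^{\eta'}$$
are $O(|s|^2)$, $O(|s|)$, $O(h^2|s|^4)$ and $O(h^2|s|^3)$ respectively. Each differentiation multiplies these bounds by at most $C/|s|$. With (16), it follows that $\hat\rho_1\in N^{-2}\mathcal S_2$. The first term in $\hat\rho_2$ lies in $\varepsilon\mathcal S_{p-1}$, and the other two lie in $\varepsilon\mathcal S_1\subset\varepsilon\mathcal S_{p-1}$. By (14) and (15),
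$$|\rho_1|\le CN^{-2}\rho,\qquad|\rho_2|\le Ct\rho. \tag{19}$$

Fix $N$ so that $|\rho_1|\le\rho/2$. The corrected kernel $\sigma=\tau+\rho_2$ is then nonnegative wherever $t\le1/(2C)$. Its negative part is therefore at most $Ct^{\bar r}\rho$ everywhere. Also, by (14) and (3),
$$\langle\rho,\,t^r+t^{\bar r}\rangle\le Ch^r,\qquad\langle\rho,1\rangle=\langle\tau,1\rangle=1,\qquad\langle\rho,y\rangle=\langle\tau,y\rangle=0,\qquad\langle\rho_2,1\rangle=0. \tag{20}$$

*Step 2: averaging the equation.* Put $Z=L_\eta w-cw+f$. By (1) or (2), $Z\ge0$ on the support of $\mu$. By the regularity of $u$, or by Lemma 1, $Z\le C$. Hence
$$\langle\sigma,Z\rangle\ge-Ch^r. \tag{21}$$

The same regularity shows that $w$, $\nabla^\eta w$ and $D_l^\eta w$ are bounded. It also provides a bounded number $w_0$ and a bounded vector $w_1$ such that, on the support of $\mu$,
$$|w-w_0-w_1\cdot y|\le C\min(t^2,t)\le Ct^{\bar r},\qquad|w-w_0|+|\nabla^\eta w-w_1|\le C\min(t,1).$$
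By (20), $v(0)=w_0+O(h^r)$. If the origin is in the support of $\mu$, then $w(0)=w_0+O(h^2)$, which proves the first assertion of the lemma.

Expand the coefficients at the origin, using (12). The products $(c-c(0))(w-w_0)$ and $(b-b(0))\cdot(\nabla^\eta w-w_1)$ are $O(t^r)$. We obtain, for some vector $\ell$ and some number $z_0$, the two expansions
$$Z=Aw+Tw+f(0)-c(0)w_0+\ell\cdot y+O(t^r+t^{\bar r}),$$
$$Z=Aw+z_0+O\big(\min(t,1)^{\min(r,1)}\big).$$
Pair the first with $\tau$ and the second with $\rho_2$. Since $t\min(t,1)^{\min(r,1)}\le t^{\bar r}$, relations (19) and (20) give
$$\langle\sigma,Z\rangle=\langle\tau,Aw+Tw\rangle+\langle\rho_2,Aw\rangle+f(0)-c(0)v(0)+O(h^r).$$

The functions $\tau$, $y\tau$ and $\rho_2$ are integrable and band-limited, so their derivatives are integrable too. We may thus integrate, or sum, by parts. By (18), the first two terms on the right equal
$$\langle A'\rho-b(0)\cdot\nabla^{\eta'}\rho,\ w\rangle=L_{\eta'}v(0).$$
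Together with (21), this is (17) at the origin. **QED.**

**Proof of Theorem 3.** The function $v$ of Lemma 2 does not depend on $\theta$, and it is bounded together with its derivatives. In the first case, $v-Ch^r$ is a subsolution of (2), so $u\le u_h+Ch^r$ on $G_h$. In the second case, $v-Ch^r$ is a subsolution of (1), so $u_h\le u+Ch^r$ on $G_h$. **QED.**

**Remark 2.** The order $h^r$ in Theorems 2 and 3 is the best possible, over the stated classes, for any method that reads the data only on the grid. Take a single control, $c=1$, and $L=-(-\Delta)^{\alpha/2}$ with $0<\alpha\le2$. The costs $f=0$ and $f=h^r\sin^2(\pi x_1/h)$ agree on $G_h$ and have bounded $\|\cdot\|_r$ norms. The corresponding solutions are $0$ and
$$\frac{h^r}2\left(1-\frac{\cos(2\pi x_1/h)}{1+(2\pi/h)^\alpha}\right).$$
For $h\le1$, they differ everywhere by at least $h^r/4$.

**Remark 3.** The infinite variance of $\rho$ is essential to Step 1. Let $\Delta_h$ be the five-point Laplacian in the plane, and suppose $\Delta\tau=\Delta_h\rho$ for even probability densities $\rho$ and $\tau$. Then
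$$\hat\tau(s)=\hat\rho(s)\left(1-\frac{\pi^2h^2}{3}\,\frac{s_1^4+s_2^4}{|s|^2}+O(|s|^4)\right).$$
If $\rho$ had finite variance, then $1-\hat\tau=O(|s|^2)$, so $\tau$ would have finite variance as well. Both transforms would be twice differentiable, and $(s_1^4+s_2^4)/|s|^2$ would be a quadratic form, which it is not. This parallels the paradox noted by Politis and Romano (1992): the exact correction is available only to a kernel lacking moments.

## 5. Some concluding remarks.

The kernel of Section 4 appears only in the proof, so Theorem 3 applies to the classical scheme as it is already computed. The drift is often discretized by upwind differences instead. By Lemma 1, $u_h$ satisfies the upwind equations up to $O(h)$. By comparison, the upwind solution therefore has error $O(h^{\min(r,1)})$.

The scheme of Theorem 1 is new, and like the generator it approximates, it allows jumps of every length. It does not depend on $r$. In the setting of Theorem 2, whenever $\|u\|_r<\infty$ for some $r>\alpha$, estimate (7) and comparison give the further bound $O(h^{r-\alpha})$. One scheme thus has the optimal rate for Lipschitz data, and converges faster than any power of $h$ when $u$ has bounded derivatives of all orders.

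The results concern stationary equations on the whole space, which includes periodic problems. Boundaries and time discretization are not treated. Theorem 3 uses uniform ellipticity, both in Lemma 1 and in dividing by the symbol of $A$, and it does not cover the endpoint $r=2$. Finally, Theorems 2 and 3 rest on the convexity of (1), and say nothing about the nonconvex equations of stochastic games.
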